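# HIGH-PRECISION GAUSSIAN SVM TRAINING IN SUBQUADRATIC TIME AT A UNIVERSAL BANDWIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that truly subquadratic high-precision training of Gaussian support vector machines needs only an absolute constant of separation. For every fixed $C$, we train $n$ inputs in $d\le C\log n$ dimensions, over any fixed-size alphabet with spacing at least $2$, to additive dual error $\varepsilon$ in $n^{2-\sigma+o(1)}\log(n/\varepsilon)$ arithmetic operations and near-linear space, for a constant $\sigma>0$. The previous guarantee required spacing that tends to infinity with $C$. Hard and soft margins are covered, with or without bias. The proof reduces training, in every dimension, to $O(\log(n/\varepsilon))$ kernel products. At error $\exp[-(\log n)^3]$, inputs with distinct discrete parts may also have $c\log n/\log\log n$ arbitrary real coordinates for every fixed $c$, where $c<0.16$ was previously required.

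## 1 INTRODUCTION

A support vector machine (SVM) with the Gaussian kernel fits a nonlinear classifier by solving a convex quadratic program (Cortes & Vapnik, 1995). Its Hessian is a dense $n\times n$ matrix, so writing the program down already takes quadratic time. Low-rank solvers avoid this cost while the rank stays small (Fine & Scheinberg, 2001; Gu et al., 2025), but the rank grows with the requested accuracy.

Anonymous (2027), called *the source paper* below, obtained truly subquadratic training at the very small error

$$\varepsilon_n=\exp[-(\log n)^3]$$

for finite-alphabet inputs in $d\le C\log n$ dimensions. That algorithm saves a factor $n^{\sigma}$ on each kernel product and uses one product per gradient step. To keep the iteration count from consuming the saving, it needs condition number at most $n^{\sigma/4}$. This is enforced through the spacing $\Delta$ of the alphabet, which must satisfy $\Delta^2\ge\log(12C/\sigma)$. Any one bandwidth is therefore covered only for boundedly many $C$.

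A sharper eigenvalue estimate cannot remove this restriction. For large $C$, there are $n$ Boolean vectors of length $C\log n$ and weight $O(\log n/\log C)$. At spacing $2$, all their kernel entries are at least $n^{-O(1/\log C)}$, so the condition number is at least $n^{1-O(1/\log C)}$. We ask whether *a single bandwidth permits truly subquadratic training for every $C$, despite polynomially large condition numbers*.

**Table 1:** Guarantees at error $\varepsilon_n$ for $d\le C\log n$. A saving $\delta$ means time $n^{2-\delta+o(1)}$.

| | Source paper | This paper |
|---|---|---|
| Alphabet spacing | at least $\sqrt{\log(12C/\sigma)}$, with $\sigma<1/10$ | at least $2$ |
| Real coordinates, $k\le c\log n/\log\log n$ | $c<0.16$ | every fixed $c$ |
| Near-linear space with real coordinates | $c<0.08$ | every fixed $c$ |
| Saving for Boolean inputs | $\Omega(1/(C\log^2(C+2)))$ | $\Omega(1/(\sqrt C\log^{3/2}(C+2)))$ |

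### 1.1 Contributions and Approach

**Discrete Inputs.** Spacing $\Delta\ge2$ suffices for every $C$ and every fixed alphabet size (Theorem 1). Since $\log120>4$, this includes every input covered by Theorems 1 and 6 of the source paper. The central step is a reduction that holds in any dimension. Each bit of accuracy costs $O(1)$ kernel products and $n^{1.98}$ further operations, up to a polynomial in the dimension and alphabet size (Theorem 2).

**Continuous Coordinates.** The same spacing allows $c\log n/\log\log n$ additional real coordinates for every fixed $c$, in near-linear space (Theorem 10). For large $c$, the local Taylor expansion has more than $n$ terms, so we never form it at full precision.

**The Mechanism.** We prove the dimension-free inequality $\|v\|_1^2\le n^{9/7}v^\top Kv$. It implies that discarding distant pairs leaves a constant-factor preconditioner, which a recursion over coordinates applies quickly. We solve the preconditioned problem by coordinate descent. Its sampling distribution is computed in advance, so $n$ consecutive steps can be simulated at the cost of one truncated product.

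### 1.2 Related Works

**Kernel products and precision.** Very accurate SVM training is conditionally hard in superlogarithmic dimension (Backurs et al., 2017). In logarithmic dimension, the source paper builds on probabilistic polynomials (Alman & Williams, 2015) and their use for counting (Björklund & Kaski, 2021). We take from it the merging of repeated inputs, the grouped evaluation of polynomials, and a partition into cells based on Greengard & Strain (1991).

The improved Boolean exponent is secondary here and adapts the polynomial of Alman et al. (2016). Our truncated product is inspired by the error trees of Cole et al. (2004). The continuous extension uses reduction modulo small primes, as in Kedlaya & Umans (2011), and Coppersmith's (1994) separation of large and small Fourier phases.

**Conditioning and coordinate descent.** Lower bounds on noise operators applied to sparse functions arise in population recovery (Lovett & Zhang, 2015; De et al., 2016). Lemma 3 is of this type, with the small explicit exponent that our application needs. Nutini et al. (2015) showed that $\ell_1$ strong convexity governs greedy coordinate descent, but greedy choices cannot be drawn in advance. We use fixed nonuniform probabilities instead, as in Richtárik & Takáč (2016). Finding them is a Grothendieck–Pietsch factorization problem (Tropp, 2009), which Lemma 7 solves with few linear systems. The simulation of many steps at once follows relaxed multiplication (van der Hoeven, 2002).

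## 2 Preliminaries

### 2.1 The Training Problem and Its Normal Form

The input is $(x_i,y_i)_{i=1}^n$ with $y_i\in\{-1,1\}$, and $K_{ij}=e^{-\|x_i-x_j\|^2}$. The SVM dual maximizes

$$\sum_i\alpha_i-\tfrac12\sum_{i,j}y_iy_j\alpha_i\alpha_jK_{ij}$$

over $[0,U]^n$, with or without the bias constraint $y^\top\alpha=0$. The margin is soft if $U<\infty$ and hard if $U=\infty$. In the hard case, identical inputs are assumed to have equal labels. *Training to error $\varepsilon$* means finding an exactly feasible point within $\varepsilon$ of the optimal value, for any of these four formulations.

Following Appendix E.2 of the source paper, let $s_r$ be the sum of $y_i\alpha_i$ at location $r$. For soft margins, let $P_r$ and $N_r$ be the total caps of its positive and negative examples. Given $s_r\in[-N_r,P_r]$, the largest possible sum of their $\alpha_i$ is $P_r+N_r-|s_r-P_r+N_r|$. It is attained with positive mass $\min\{P_r,N_r+s_r\}$. For hard margins the sum is $y_rs_r\ge0$. Training is thus equivalent to minimizing

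$$\Phi(s)=\tfrac12s^\top Ks+G(s),\qquad G(s)=\sum_r g_r(s_r),\tag{1}$$

possibly subject to $\mathbf1^\top s=0$. From now on, $K$ is indexed by at most $n$ distinct locations. Each $g_r$ is convex and $1$-Lipschitz, with at most two linear pieces, on a closed interval containing zero, and is infinite elsewhere. We call such a $G$ plus any linear function *simple*.

A *query* asks for $Kw$, to within $\varepsilon/n^5$ in every coordinate, for an integer vector $w$ with $\|w\|_\infty\le n^3$.

### 2.2 Alphabets and Algorithmic Tools

Let $\mathcal A=\{a_1<\dots<a_L\}$ have spacing $\Delta=\min_b(a_{b+1}-a_b)\ge2$. We identify a point of $\mathcal A^d$ with its index vector $u\in[L]^d$ and put

$$T_{bc}=e^{-(a_b-a_c)^2},\qquad A(u,u')=\prod_{t=1}^dT_{u_tu'_t}\le e^{-\Delta^2\|u-u'\|_1}.\tag{2}$$

The off-diagonal entries of $T$ are at most $q=e^{-4}$. In each row they sum to at most $2\sum_{j\ge1}q^{j^2}<\rho:=0.0367$, so $T\succeq(1-\rho)I$. Logarithms are natural, and we fix

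$$M=n^{9/7},\qquad\theta=\tfrac14\log5<0.403,\qquad\mu=n^{-2},\qquad\Lambda=2n.$$

**Proximal steps.** Let $\Psi(s)=\frac12s^\top Bs+G(s)$, with $G$ simple and $\mu I\preceq B\preceq\Lambda I$. Let $s^*$ be its minimizer, with or without the equality. The proximal gradient step is

$$\mathcal S(s)_i=\operatorname{prox}_{g_i/\Lambda}\big(s_i-(Bs)_i/\Lambda-\beta/\Lambda\big).\tag{3}$$

Without the equality, $\beta=0$. Otherwise $\beta$ makes the coordinates sum to zero. Each scalar proximal map is continuous, nondecreasing and piecewise linear, so a breakpoint scan finds $\beta$ in $O(n\log n)$ time (Dai & Fletcher, 2006). The map $\mathcal S$ is a $(1-\mu/\Lambda)$-contraction fixing $s^*$. If $Bs$ is replaced by $Bs+e$, Lemma 2.3 of Beck & Teboulle (2009), applied to $\Psi+\langle e,\cdot\rangle$, gives

$$\Psi(\mathcal S(s))-\Psi(s^*)\le\tfrac\Lambda2\|s-s^*\|^2+\|e\|^2/(2\Lambda).\tag{4}$$

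**Probabilistic polynomials.** Every threshold function of $m$ bits has a random real polynomial of degree $O(\sqrt{m\log(1/\eta)})$ that agrees with it at each fixed input with probability $1-\eta$. It can be sampled in time quasilinear in the number of monomials of that degree (Alman & Williams, 2015, Theorem 1.1). Linear combinations of thresholds give degree $O(\sqrt{m\log(m/\eta)})$ for any complex-valued function of the sum of the bits.

**Grouped evaluation.** Encode $N$ rows and $N$ columns by $O(\log N)$ bits each. Split the columns into groups of size $g=\lfloor N^\sigma\rfloor$, where $\sigma\le1/50$. Let $P$ be a polynomial with at most $N^{0.1}$ monomials. The sums $\sum_{j\in\text{group}}w_jP(i,j)$ form a matrix product with inner dimension $N^{0.1}$.

Multiplying $m\times m^{0.3}$ by $m^{0.3}\times m$ matrices costs $m^{2+o(1)}$ (Le Gall, 2012), so one $\sqrt N\times\sqrt N$ tile of this product costs $N^{1+o(1)}$. Polylogarithmically many such products can therefore be processed tile by tile in $N^{2-\sigma+o(1)}$ time and $N^{1+o(1)}$ space.

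Suppose a random family of polynomials is correct at each pair with probability $1-1/(10g)$. Sample $O(\log N)$ independent families. By Hoeffding's inequality, with probability $1-N^{-30}$, each row and group has a majority of families that are correct on all its pairs. As Lemma 3 of the source paper observes, this event does not depend on $w$.

**Computation model.** We use the model of the source paper: real arithmetic, comparisons and elementary functions have unit cost. Random integers are available. Rounding is done by comparisons and is charged per bit. We assume $n$ exceeds a suitable constant, since smaller instances can be solved by iterating (3).

## 3 Dimension-Free Kernel Bounds and the Discrete Guarantee

**Theorem 1.** *Fix $C\ge1$ and $L\ge2$. There is $\sigma=\sigma(C,L)>0$ with the following property. Let $\mathcal A$ have $L$ symbols and spacing at least $2$. Any $n$ inputs from $\mathcal A^d$, $d\le C\log n$, can be trained to any error $\varepsilon\in(0,1)$ in*

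$$n^{2-\sigma+o(1)}\log(n/\varepsilon)$$

*operations and $n^{1+o(1)}$ space, with probability at least $1-n^{-10}$. For $L=2$, one may take $\sigma=\Omega\big(1/(\sqrt C\log^{3/2}(C+2))\big)$.*

The dimension bound is needed only to answer queries, which we do in Section 5. The remaining work has no such restriction.

**Theorem 2.** *Let $\Delta\ge2$, with $d$ and $L$ arbitrary. With probability at least $1-n^{-11}$, training to error $\varepsilon$ takes $O(\log(n/\varepsilon))$ queries, $n^{1.98}\operatorname{poly}(d,L)\log(n/\varepsilon)$ further operations, and $n\operatorname{poly}(d,L,\log n)$ space.*

### 3.1 An $\ell_1$ Lower Bound

We allow values in a Hilbert space for use in Section 6.

**Lemma 3.** *Let $v$ map $[L]^d$ to a real Hilbert space, with at most $n$ nonzero values. Put $\|v\|_1=\sum_u\|v(u)\|$ and $E(v)=\sum_{u,u'}A(u,u')\langle v(u),v(u')\rangle$. Then $\|v\|_1^2\le n^{9/7}E(v)$.*

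*Proof.* Put $N(v)=\sum_u\|v(u)\|^{7/10}$ and $\gamma=15/14$. We prove by induction on $d$ that every $v$ satisfies

$$\|v\|_1\le E(v)^{1/5}\big(N(v)^\gamma\big)^{4/5}.\tag{5}$$

The lemma follows by taking fifth powers and using $N(v)\le n^{3/10}\|v\|_1^{7/10}$.

For $d=0$, (5) is an equality. Otherwise assume $v\ne0$. Let $v_b$ be the slice with first coordinate $b$, and put $\pi_b=N(v_b)/N(v)$.

Suppose first that every $\pi_b\le1/2$. Then $\sum_bN(v_b)^\gamma\le2^{-1/14}N(v)^\gamma$. Also $\sum_bE(v_b)\le E(v)/(1-\rho)$, because $T\succeq(1-\rho)I$. Induction and Hölder's inequality give (5), since $2^{-2/7}<1-\rho$.

Now suppose $\pi_o=1-\pi$ for some symbol $o$, with $\pi<1/2$. Put $w=\sum_bT_{ob}v_b$. The Schur complement of $T_{oo}$ in $T$ is at least $(1-\rho)I$. This gives the first inequality below, and the triangle inequality gives the other two:

$$E(v)\ge E(w)+(1-\rho)\sum_{b\ne o}E(v_b),$$

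$$\|v\|_1\le\|w\|_1+(1+q)\sum_{b\ne o}\|v_b\|_1,\qquad N(w)\le(1-\pi+q^{7/10}\pi)N(v).$$

Let $\kappa=((1+q)^5/(1-\rho))^{1/4}$. Apply induction to $w$ and to each $v_b$, and then Hölder's inequality. As $\sum_{b\ne o}\pi_b^\gamma\le\pi^\gamma$,

$$\|v\|_1\le E(v)^{1/5}\Big(N(v)^\gamma\big[(1-\pi+q^{7/10}\pi)^\gamma+\kappa\pi^\gamma\big]\Big)^{4/5}.$$

The bracket is convex in $\pi$ and equals $1$ at zero. At $\pi=1/2$ it is below $1$, because $(1+q^{7/10})^\gamma<1.066$, $\kappa<1.033$ and $2^\gamma>2.101$. □

In particular, an entrywise error of $1/(4M)$ changes $v^\top Kv$ by at most a quarter of its value.

### 3.2 Products Restricted to Near Pairs

Let $A^{[r]}(u,u')$ equal $A(u,u')$ if $\|u-u'\|_1\le r$, and zero otherwise. This matrix can still be dense.

**Lemma 4.** *On any $m$ points, a product with $A^{[r]}$ can be computed exactly in $m^{5/4}5^r\operatorname{poly}(d,L,r)$ operations and $m\operatorname{poly}(d,L,r)$ space.*

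*Proof.* Work with power series in $z$ modulo $z^{r+1}$, and put $T(z)_{bc}=T_{bc}z^{|b-c|}$. The entries of $T(z)^{\otimes d}$ are $A(u,u')z^{\|u-u'\|_1}$. It suffices to multiply by this matrix and add the coefficients of each output.

For any ordering of the symbols, symmetric Gaussian elimination gives

$$T(z)=\sum_c\delta_c\,\ell_c\ell_c^\top,\tag{6}$$

where $\ell_c(b)=0$ if $b$ precedes $c$, and $z^{|b-c|}$ divides $\ell_c(b)$. Indeed, all pivots have constant term $1$. By the triangle inequality, each elimination step preserves divisibility of entry $(b,c)$ by $z^{|b-c|}$.

*The recursion.* A node at depth $t$ holds a list of points. Point $i$ has an integer label $e_i$ and an input $f_i$ divisible by $z^{e_i}$. The node must multiply these inputs by the kernel on coordinates $t+1,\dots,d$, and return output $i$ modulo $z^{r+1-e_i}$. All labels at the root are zero.

Let $e_*$ be the smallest label. First delete each point with $e_i+e_*>r$, and return zero for it. This is valid because its output is divisible by $z^{e_*}$, and its input vanishes at the precision of every output. Stop if no point remains. At depth $d$, return the sum of the inputs.

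Otherwise, give point $i$ mass $5^{-e_i}$. Let $\pi_b$ be the fraction of the mass that has symbol $b$ in coordinate $t+1$. Compute (6) with the symbols in decreasing order of $\pi_b$. Child $c$ receives each point whose symbol $b$ is $c$ or comes later, with input $\ell_c(b)f_i$ and label $e_i+|b-c|$. Multiply the children's outputs by $\delta_c\ell_c(b)$ and add them. The factor $z^{|b-c|}$ restores the required precision.

*The masses.* Let $o$ be the first symbol, and put $\pi=1-\pi_o$ and $Y=1-4\pi/5$. Let $y_c$ be the mass sent to child $c$, divided by the mass of the node. Then

$$y_c\le Y,\qquad y_c\le\pi\ \ (c\ne o),\qquad\sum_cy_c=1+\sum_{j\ge1}5^{-j}\sum_b\min\{\pi_b,\pi_{b+j}\}\le1+\frac\pi4.$$

The first bound follows from $y_c\le\pi_c+(1-\pi_c)/5$. The second holds because symbol $o$ goes only to child $o$. For the third, charge the pair $(b,b+j)$ to $b$ if $b<o$, and to $b+j$ otherwise. For each $j$, no symbol is charged twice and $o$ is never charged.

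We claim that $\sum_cy_c^{5/4}\le1$. If $\pi\ge1/2$, its fourth power is at most

$$(1+\pi/4)^4Y\le e^\pi(1-4\pi/5)\le0.6\sqrt e<1.$$

If $\pi\le1/2$, then $Y\ge\pi$, and

$$\sum_cy_c^{5/4}\le y_oY^{1/4}+(1+\pi/4-y_o)\pi^{1/4}\le(1-4\pi/5)^{5/4}+1.05\,\pi^{5/4}.$$

The last expression is convex, equals $1$ at zero, and is below $0.97$ at $1/2$. This proves the claim.

*The cost.* Write $\Pi$ for the mass of a node after deletion. By the claim, $\sum\Pi^{5/4}\le m^{5/4}$ at each depth. A nonempty node has $\Pi\ge5^{-e_*}$, so its number of points is at most $\Pi\,5^{r-e_*}\le\Pi^{5/4}5^r$. Each point costs $\operatorname{poly}(L,r)$ operations, including its copies in the children. Summing over depths gives the time bound, and depth-first evaluation gives the space bound. □

## 4 From Truncated Products to SVM Training

The optimization uses only two properties of the kernel.

**Proposition 5.** *Let $K$ be positive semidefinite, with unit diagonal and order at most $n$. Suppose that, for some $\Gamma\ge1$:*

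- *(H1) $\|v\|_1^2\le Mv^\top Kv$ for all $v$.*
- *(H2) For each $\eta\in[n^{-2},1]$, there is a symmetric $K^\eta$ within $\eta$ of $K$ entrywise, whose $m\times m$ principal submatrices can be applied in $m^{5/4}\eta^{-\theta}\Gamma$ operations and $m\Gamma$ space.*

*Then, with probability $1-n^{-11}$, problem (1) can be solved to error $\varepsilon$ with $O(\log(n/\varepsilon))$ queries, $O(n^{1.98}\Gamma\log(n/\varepsilon))$ further operations, and $n\Gamma\operatorname{polylog}n$ space.*

Put $B=K^{1/(4M)}$ and $B_t=B+tI$ for $t\in[0,1]$. By (H1),

$$\tfrac34K\preceq B\preceq\tfrac54K,\qquad\|v\|_1^2\le2M\,v^\top B_tv.\tag{7}$$

Each $B_t$ has diagonal entries at most $3$ and spectrum in $[\mu,\Lambda]$. A *weight for $B_t$* is a positive diagonal matrix $W$ with

$$W^{-1}\preceq B_t,\qquad\operatorname{tr}W\le M':=M\log^5n.$$

### 4.1 Coordinate Descent in Batches

**Lemma 6.** *Let $s^*$ minimize $\Psi(s)=\frac12s^\top B_ts+G(s)$, with $G$ simple and no equality constraint. Given a weight $W$ for $B_t$, a point $s_0$ and $\zeta\in(0,1)$, we can find $s$ with $\|s-s^*\|\le\zeta\|s_0-s^*\|$, with probability $1-\zeta$, in $O(n^{1.975}\Gamma\log(n/\zeta))$ operations.*

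*Proof.* Put $h=n^{1/5}$, $\eta=h/(2M')$ and $P=K^\eta+tI+2hW^{-1}$. The entries of $K^\eta-B$ have magnitude at most $h/M'$. Cauchy–Schwarz gives $\|v\|_1^2\le M'v^\top W^{-1}v$. Therefore

$$B_t+hW^{-1}\preceq P\preceq B_t+3hW^{-1}\preceq4hB_t.\tag{8}$$

*A cheaper model.* At a feasible $s$, define $\Psi_s(x)=\Psi(x)+\frac12(x-s)^\top(P-B_t)(x-s)$. This function dominates $\Psi$ and agrees with it at $s$. Convexity of $G$ and (8) give

$$\Psi_s\Big(s+\frac{s^*-s}{4h}\Big)\le\Psi(s)-\frac{\Psi(s)-\Psi(s^*)}{4h}.$$

Halving the expected gap of $\Psi_s$, starting from $s$, thus multiplies the expected gap of $\Psi$ by at most $1-1/(8h)$.

*Solving the model.* Put $m_i=\lceil3W_{ii}/h+2\rceil$ and $Z=\sum_im_i=O(M'/h)$. Since $P_{ii}\le3+2h/W_{ii}$, we have $\operatorname{diag}(P_{ii}/m_i)\preceq hW^{-1}\preceq P$. At each step, choose $i$ with probability $m_i/Z$ and minimize $\Psi_s$ exactly in that coordinate.

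Let $x$ be the current point, $x+e$ the minimizer of $\Psi_s$, and $p=B_ts+P(x-s)$ the gradient of its quadratic part. Exact minimization is at least as good as the step $e_i/m_i$. The expected change is therefore at most

$$\frac1Z\Big[p^\top e+G(x+e)-G(x)+\frac12\sum_i\frac{P_{ii}}{m_i}e_i^2\Big]\le\frac{\Psi_s(x+e)-\Psi_s(x)}Z.$$

Hence $Z$ steps halve the expected gap of the model.

*Simulating $n$ steps.* Draw their indices in advance and compute $p$ at the start. Each step needs the effect of all earlier steps on one coordinate of $p$. The term $tI+2hW^{-1}$ is diagonal and is handled directly.

For $K^\eta$, process a segment of $m$ steps recursively. Run its first half. Pass the resulting changes to the second half by one product on the at most $m$ indices of the segment. Then run the second half. The recurrence $\mathcal T(m)\le2\mathcal T(m/2)+O(m^{5/4}\eta^{-\theta}\Gamma)$ gives cost $O(n^{5/4}\eta^{-\theta}\Gamma)$ for the batch.

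*Total cost.* Halving the expected gap of $\Psi$ takes $O(h)$ models. Each needs $O(Z/n)$ batches and one product with $B$. Apart from $\Gamma$ and logarithms, the two total costs have exponents

$$\tfrac27+\tfrac54+\theta\big(\tfrac97-\tfrac15\big)<1.974,\qquad\tfrac15+\tfrac54+\tfrac97\theta<1.969.$$

Start from $\mathcal S(s_0)$, whose gap is bounded by (4). After $O(\log(n/\zeta))$ halvings, Markov's inequality and strong convexity give the claim. □

### 4.2 Finding the Sampling Weights

**Lemma 7.** *Given a weight for $B_t$, we can compute one with trace $O(M\log^4n)$, with probability $1-n^{-20}$, in $n^{1.975}\Gamma\operatorname{polylog}n$ operations.*

*Proof.* Let $V=B_t^{-1}$, so $V_{ii}\ge1/3$ and $\|V\|\le2M$. For a nonempty index set $I$, let $V_I$ be the principal submatrix. Its inverse is a Schur complement of $B_t$, so (7) gives

$$\|u\|_1^2\le2M\,u^\top V_I^{-1}u.$$

Put $p=2\lceil\log n\rceil$, $a_i=(V_I^p)_{ii}$ and $Z=\sum_ia_i$. Take $u=V_I^{p/2}\chi$ for a uniform sign vector $\chi$. Khintchine's inequality gives $\mathbb E|u_i|\ge\sqrt{a_i/3}$. Thus

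$$\Big(\sum_i\sqrt{a_i}\Big)^2\le6M\operatorname{tr}V_I^{p-1}\le6Mn^{1/p}Z^{1-1/p}\le\frac{12MZ}{\|V_I\|}.\tag{9}$$

The average of $u_i^2$ over $O(\log n)$ sign vectors is within a factor $1\pm1/4$ of $a_i$, except with probability $n^{-30}$ (Achlioptas, 2003). Each $u$ requires $p/2$ linear systems in $B_t$. We solve them by Lemma 6 with linear $G$, $s_0=0$ and $\zeta=n^{-O(\log n)}$. Since $a_i\ge3^{-p}$, this accuracy gives estimates $\hat a_i\in[a_i/2,2a_i]$.

Sort the estimates in decreasing order. Let $R$ be the shortest prefix carrying at least half of their sum $\hat Z$, and let $a$ be its last value. Then $|R|\sqrt a\le\sum_i\sqrt{\hat a_i}$. The values from that position onward give $\hat Z/2\le\sqrt a\sum_i\sqrt{\hat a_i}$. Combining these with (9),

$$|R|\le96M/\|V_I\|,\qquad\text{and hence}\qquad\|V_R\|\le96M/|R|.$$

The set $R$ carries at least $Z/8$ of the true values. Jensen's inequality, applied in an eigenbasis of $V_{I\setminus R}$, gives

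$$\operatorname{tr}V_{I\setminus R}^{\,p}\le\sum_{i\in I\setminus R}a_i\le\tfrac78Z.$$

Start with all indices and repeatedly remove $R$. Initially $Z\le n(2M)^p$, and $Z\ge3^{-p}$ while any index remains. We therefore obtain a partition $R_1,\dots,R_J$ with $J=O(\log^2n)$.

A positive semidefinite matrix with $J$ diagonal blocks is at most $J$ times its block diagonal. Setting $W_{ii}=96JM/|R_j|$ for $i\in R_j$ thus gives $V\preceq W$ and $\operatorname{tr}W=96J^2M$. □

**Starting the computation.** The identity is a weight for $B_1$. If Lemma 7 returns $W$ for $B_t$, then $2W$ is a weight for $B_{t/2}\succeq B_t/2$. Once $t\le1/(2M)$, we also have $B\succeq B_t/2$. Hence $O(\log n)$ applications give a weight for $B$.

### 4.3 Restoring the Kernel and the Bias

*Proof sketch of Proposition 5.* A bisection on the multiplier extends Lemma 6 to the bias constraint. Given $s$, we then minimize

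$$\tfrac12x^\top Bx+x^\top(K-B)s+G(x).\tag{10}$$

By (7), this contracts the distance to the optimum of (1) by a factor $1/3$ in the $B$-norm. We round the increment to a scaled integer vector, so one query updates $Ks$. A final proximal step gives exact feasibility. Appendix A contains the complete proof. □

*Proof of Theorem 2.* Here $K=A$ on the distinct locations. Lemma 3 gives (H1). For (H2), take $K^\eta=A^{[r]}$ with $r=\lceil\frac14\log(1/\eta)\rceil$. Equation (2) bounds its error, and $5^r\le5\eta^{-\theta}$. Lemma 4 gives $\Gamma=\operatorname{poly}(d,L,\log n)$. The gap between the exponents $1.975$ and $1.98$ absorbs the logarithms. □

## 5 Answering the Queries

The *profile* $h(i,j)$ records, for each pair of symbols $b<c$, the number of coordinates $t$ with $\{u_{it},u_{jt}\}=\{b,c\}$. It determines $A(u_i,u_j)$. The next lemma also tracks an integer inner product for use in Section 6.

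**Lemma 8.** *Fix $C,L,c$. There is $\sigma\in(0,1/50]$ such that the following holds. Let $N$ rows and $N$ columns carry vectors in $[L]^d$, $d\le C\log N$. Let them also carry vectors $X_i,Y_j\in\{0,\dots,p\}^k$, where $k\le c\log N/\log\log N$ and $p\le\log^cN$. On an event of probability $1-N^{-30}$, for all integer weights $w_j$ of $\operatorname{polylog}N$ bits, the sums*

$$\sum_jw_j\,[h(i,j)=h]\,[\langle X_i,Y_j\rangle=t]\qquad\text{for all }i,h,t$$

*can be computed exactly in $N^{2-\sigma+o(1)}$ operations and $N^{1+o(1)}$ space. For $L=2$ and $k=0$, one may take $\sigma=\Omega(1/(\sqrt C\log^{3/2}(C+2)))$.*

*Proof.* Splitting into signs and bits, we may assume $w_j\in\{0,1\}$. Choose the least $m\ge1$ with $2^m>kp^2$. Then $2^m=\operatorname{polylog}N$ and $km=O(\log N)$. Write $\mathrm e(y)=\exp(2\pi\sqrt{-1}\,y)$. For each row, group, profile $h$ and frequency $0\le f<2^m$, we approximate

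$$\sum_{j\in\text{group}}w_j\,[h(i,j)=h]\;\mathrm e\big(f\langle X_i,Y_j\rangle/2^m\big)\tag{11}$$

to within $1/4$. Fourier inversion averages these errors, so rounding then recovers the exact counts for the group.

Let $X'_{\nu a}$ be bit $a$ of coordinate $\nu$ of $fX_i\bmod2^m$. Let $Y_{\nu b}$ be the corresponding bits of $Y_j$. Modulo one,

$$\frac{f\langle X_i,Y_j\rangle}{2^m}\equiv\sum_{l=1}^m2^{-l}Z_l,\qquad Z_l=\sum_{\nu=1}^k\ \sum_{a+b=m-l}X'_{\nu a}Y_{\nu b}.$$

Each $Z_l$ is a sum of at most $km$ Boolean products. Split the phase at a constant $J$.

- The terms with $l\le J$ equal $2^{-J}$ times a sum of at most $2^Jkm$ Boolean products, counted with repetition. Their exponential has a probabilistic polynomial of degree $O(\sqrt{2^J\sigma}\log N)$.
- The remaining terms sum to a number in $[0,2^{-J}km]$. A Taylor polynomial of degree $O(2^{-J}km+\log g)$ approximates their exponential to within $1/(4g)$.
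- The indicator of $h$ is a product of $\binom L2$ functions, each of a sum of $d$ bits. In one-hot variables, it has a probabilistic polynomial of degree $O(\sqrt\sigma\log N)$.

These degrees allow failure probability $1/(10g)$ at each pair, simultaneously over all $f$ and $h$. Multiply the three polynomials. The product has degree $O(\sqrt{2^J\sigma}+2^{-J})\log N$ in $O(\log N)$ Boolean variables, with constants independent of $J$ and $\sigma$.

Choose $J$ large and then $\sigma$ small. The product then has at most $N^{0.1}$ multilinear monomials, and can be sampled and expanded in $O(N)$ time. Apply grouped evaluation. Every family that is correct on a row and group gives (11) to within $1/4$. Take the majority of the decoded counts, and then add over groups. Appendix B proves the Boolean exponent. □

*Proof of Theorem 1.* Pad the locations to $N=n$ points, using zero weights. Lemma 8 with $k=0$ answers every query exactly in $n^{2-\sigma+o(1)}$ operations, on one event that covers adaptive queries. Apply Theorem 2 and note that $1.98\le2-\sigma$. □

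At inverse-polynomial error, a larger constant spacing removes the dimension restriction.

**Corollary 9.** *Fix $b>0$ and let $\Delta^2\ge3b+27$. For arbitrary $d$ and $L$, training to error $n^{-b}$ takes $n^{1.98+o(1)}\operatorname{poly}(d,L)$ operations, with probability $1-n^{-10}$.*

*Proof.* For $r=\lceil(\log n)/3\rceil$, (2) shows that $A^{[r]}$ has entrywise error at most $n^{-b-9}$. Lemma 4 therefore answers a query in $n^{1.79}\operatorname{poly}(d,L)$ operations. Apply Theorem 2. □

## 6 Continuous Coordinates Beyond the Rank Bound

Write $x_i=(u_i,z_i)$ with $z_i\in\mathbb R^k$, and put $H_{ij}=e^{-\|z_i-z_j\|^2}$. Then $K=A\circ H$, the entrywise product.

**Theorem 10.** *Fix $C,L$ and any $c>0$. There is $\sigma>0$ such that the following holds. Let the discrete parts be distinct members of $\mathcal A^d$, with $|\mathcal A|=L$, $\Delta\ge2$ and $d\le C\log n$. Let the $z_i\in\mathbb R^k$ be arbitrary, with $1\le k\le c\log n/\log\log n$. Then training to error $\varepsilon_n$ takes $n^{2-\sigma+o(1)}$ operations and $n^{1+o(1)}$ space, with probability $1-n^{-10}$.*

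*Proof.* Choose unit vectors $\phi_i$ with $\langle\phi_i,\phi_j\rangle=H_{ij}$. Lemma 3, applied to the values $v_i\phi_i$, gives (H1). It remains to verify (H2) and answer the queries.

*Cells.* We use the partition from Section 6.2 of the source paper, with a parameter $\ell$. In each coordinate, greedily cover the observed values by half-open intervals of length $\sqrt{\ell/k}$. Every point is within $\sqrt\ell/2$ of the center of its product cell. Two cells are *neighbors* if their centers are within $2\sqrt\ell$. Entries of $H$ between other cells are at most $e^{-\ell}$.

The interval indices of neighbors differ by an integer vector of squared norm at most $4k$. There are at most $e^{4k}(\sum_{j\in\mathbb Z}e^{-j^2})^k=n^{o(1)}$ such vectors. Enumerating them finds all neighbors in $n^{1+o(1)}$ time.

For points $z,z'$ in neighboring cells with centers $o,o'$,

$$H(z,z')=f(z)f'(z')\,e^{2\langle z-o,z'-o'\rangle},\qquad f(z)=e^{-\|z-o'\|^2+\|o-o'\|^2/2},\tag{12}$$

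where $f'$ is defined symmetrically. Here $f,f'\le e^{2\ell}$, and $|2\langle z-o,z'-o'\rangle|\le\ell/2$. Truncating the exponential series at degree $O(\ell)$ therefore causes error at most $e^{-\ell}$.

*Low precision.* Take $\ell=3\log n$. The truncation, with zeros between other cells, gives a symmetric $\widehat H=\sum_\nu a_\nu b_\nu^\top$ with entrywise error at most $n^{-3}$. Each point occurs in

$$e^{O(k)}\binom{k+O(\log n)}k=n^{o(1)}$$

terms. Put $K^\eta=A^{[r]}\circ\widehat H$ with $r=\lceil\frac14\log(2/\eta)\rceil$. Its entrywise error is at most $\eta$, and

$$K^\eta v=\sum_\nu a_\nu\circ A^{[r]}(b_\nu\circ v).$$

On any $m$ points, the supports of these terms have total size $mn^{o(1)}$, and each has size at most $m$. Applying Lemma 4 to each support gives (H2) with $\Gamma=n^{o(1)}$.

*High precision.* Now take $\ell=\log(n^{10}/\varepsilon_n)=O(\log^3n)$ and $N=\lceil\sqrt n\rceil$. Ignore pairs of cells that are not neighbors. Evaluate a neighboring pair directly if either cell has fewer than $N$ points. This costs $n^{3/2+o(1)}$ in total. Split the other cells into chunks of $N$ points, padding the last chunk of each. There are $O(n^2/N^2)$ pairs of chunks.

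For two chunks in neighboring cells, use (12). Round $w_jf'(z_j)$ and the coordinates of $z_i-o$ and $z_j-o'$ to multiples of $2^{-O(\ell)}$. Truncate the series at degree $O(\ell)$. All factors are at most $e^{O(\ell)}$, so each term of $Kw$ changes by at most $e^{-\ell}$. Including the ignored pairs, the total error per coordinate is at most $n^4e^{-\ell}<\varepsilon_n/n^5$.

After scaling, it suffices to compute the integers

$$\sum_j\widetilde w_j\,[h(i,j)=h]\,\langle X_i,Y_j\rangle^e,\qquad e=O(\ell),\tag{13}$$

where $\widetilde w_j,X_i,Y_j$ are the rounded quantities. These integers have $O(\ell^2)$ bits. They are therefore determined by their residues modulo all primes $p\le\log^7N$.

For each such prime, reduce $X_i$ and $Y_j$ modulo $p$ and apply Lemma 8, with suitably enlarged constants. Its output determines (13) modulo $p$. Chinese remaindering costs $\operatorname{polylog}n$ per row.

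If Lemma 8 has saving $\sigma'$, a query costs $n^{2-\sigma'/2+o(1)}$ in near-linear space. A union bound over chunk pairs and primes gives failure probability at most $n^{-13}$. Proposition 5 completes the proof with $\sigma=\sigma'/2$. □

## 7 Conclusion

One fixed bandwidth supports truly subquadratic high-precision training for every logarithmic dimension constant and every fixed alphabet size. Polynomial ill-conditioning is absorbed by a preconditioner whose exponent does not depend on the dimension, and the full kernel is used only a constant number of times per bit of accuracy.

We have not removed separation altogether. The constant $2$ is not optimized, but the truncation radius grows as the spacing shrinks, and this argument does not reach arbitrarily small spacing. Theorem 10 does not cover the repeated discrete groups in Proposition 9 of the source paper, or $k=\Theta(\log n)$ real coordinates. All bounds are asymptotic and count exact arithmetic operations.

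## AI USE STATEMENT

This paper was prepared by an AI system. Its proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Sections 2–6 and the appendices contain the assumptions, algorithms and proofs. The algorithms have not been implemented.

## A Complete proof of Proposition 5

Compute a weight for $B$ once, as in Section 4.2.

### A.1 The equality constraint

Let $s^*$ minimize $\Psi(s)=\frac12s^\top Bs+G(s)$ for a simple $G$. Suppose we know $s_0$ and $R\ge\|s_0-s^*\|$. For any constant $c$, we find a point within $Rn^{-c}$ of $s^*$, with probability at least $1/2$, in $n^{1.975}\Gamma\operatorname{polylog}n$ operations. Without the equality this is Lemma 6, so assume it is present.

Let $s(\beta)$ minimize $\Psi(s)+\beta\mathbf1^\top s$ without the equality, and put $\psi(\beta)=\mathbf1^\top s(\beta)$. Strong convexity gives

$$\mu\|s(\beta)-s(\beta')\|^2\le-(\beta-\beta')(\psi(\beta)-\psi(\beta')).\tag{14}$$

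Thus $\psi$ is nonincreasing, and $s(\cdot)$ is $(\sqrt n/\mu)$-Lipschitz.

**Locating the multiplier.** Let $\beta_0$ be the multiplier found in (3) at $s_0$. Replacing $s_0$ by $s^*$ changes each argument in (3) by at most $R$. By monotonicity and continuity, (3) at $s^*$ has a multiplier $\beta^*\in[\beta_0-\Lambda R,\beta_0+\Lambda R]$. Since $\mathcal S(s^*)=s^*$, we have $s(\beta^*)=s^*$ and $\psi(\beta^*)=0$.

**Bisection.** Put $\xi=Rn^{-2c-5}$. Throughout this interval, $\|s_0-s(\beta)\|\le n^4R$. At each midpoint $\beta$, Lemma 6 with $\zeta=n^{-O(1)}$ therefore gives $\hat s$ within $\xi$ of $s(\beta)$.

If $|\mathbf1^\top\hat s|\le\sqrt n\,\xi$, then (14) gives $\|s(\beta)-s^*\|^2\le4\Lambda R\sqrt n\,\xi/\mu$, and $\hat s$ is accurate enough. Otherwise $\mathbf1^\top\hat s$ has the sign of $\psi(\beta)$, which identifies the half containing $\beta^*$. After $O(\log n)$ halvings, the interval is shorter than $\mu\xi/\sqrt n$, and $\hat s$ is within $2\xi$ of $s^*$.

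**Certification.** With or without the equality, contraction gives

$$\frac\mu\Lambda\|s-s^*\|\le\|s-\mathcal S(s)\|\le2\|s-s^*\|.$$

To certify distance $Rn^{-c}$, run the procedure with exponent $c+4$. Repeat until the residual $\|s-\mathcal S(s)\|$ is at most $Rn^{-c}\mu/\Lambda$. Each attempt is accepted with probability at least $1/2$, and every accepted point is correct.

### A.2 The outer iteration

Now let $s^*$ minimize (1), and write $\|v\|_B^2=v^\top Bv$. Let $\mathcal N(s)$ minimize (10), with the equality if it is present. This is a proximal map in the $B$-norm, applied to $-B^{-1}(K-B)s$. By (7), $\pm(K-B)\preceq B/3$. Hence $\mathcal N$ is a $1/3$-contraction in that norm, and the optimality conditions give $\mathcal N(s^*)=s^*$.

From $\Phi(s^*)\le\Phi(0)$ we get $\frac12s^{*\top}Ks^*\le\|s^*\|_1$. With (H1) and (7), this gives $\|s^*\|_B\le3\sqrt M\le3n$.

Set $s_0=0$ and $R_j=3n2^{-j}$. We maintain $\|s_j-s^*\|_B\le R_j$, together with $Ks_j$ to within $\varepsilon/n^5$ per coordinate. While $R_j>\sqrt\varepsilon/n^2$, do the following.

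1. Form (10) with the stored value of $Ks_j$. Its minimizer $s'$ satisfies $\|s'-\mathcal N(s_j)\|_B\le\varepsilon n^{-7/2}\le R_j/18$. In particular, $\|s'-s_j\|\le2nR_j$.
2. Use Appendix A.1 to find a certified $\hat s$ with $\|\hat s-s'\|\le R_j/n$. Then $\|\hat s-s'\|_B\le R_j/18$.
3. Put $\xi_j=R_j/(26n)$, round $(\hat s-s_j)/\xi_j$ to an integer vector $w_j$, and set $s_{j+1}=s_j+\xi_jw_j$. The rounding error has $B$-norm at most $\sqrt{n\Lambda}\,\xi_j\le R_j/18$.

It follows that $\|s_{j+1}-s^*\|_B\le R_j/3+3R_j/18=R_{j+1}$. Since $\|w_j\|_\infty=O(n^2)$, one query updates the stored product. Its accumulated error stays below $\varepsilon/n^5$ because $\sum_j\xi_j<1$.

After $O(\log(n/\varepsilon))$ rounds, apply (3) for $\Phi$ using the stored product. The result is exactly feasible. By (4), its gap is at most $\varepsilon/n+\varepsilon^2/n^{10}\le\varepsilon$.

By a Chernoff bound, step 2 makes $O(\log(n/\varepsilon))$ attempts in total, except with probability $n^{-20}$. Only polylogarithmically many vectors are stored in addition to the workspace in (H2). This proves the time, space and probability bounds. □

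## B The exponent for Boolean inputs

We prove the last statement of Lemma 8. Pad to $d=\lceil C\log N\rceil$. For a pair of points, let $z\in\{0,1\}^d$ mark their disagreements, so the profile is $|z|$. The weights again lie in $\{0,1\}$. Put

$$\ell=\log(10g(d+3)),\qquad\omega=\lceil d^{2/3}\ell^{1/3}\rceil,\qquad r=\lceil2d^2\ell/\omega^2\rceil.$$

After reflection and scaling, Theorem 1.2 of Alman et al. (2016) supplies an explicit univariate polynomial $p$ of degree $O(\sqrt{\omega\ell})$. It satisfies $p(0)=1$ and $|p(j)|\le1/(4g)$ for $j=1,\dots,\omega$. We combine it with sampling, as in their Theorem 1.3.

Estimate $|z|$ from $r$ independent uniform coordinates. By Hoeffding's inequality, the error is below $\omega/2$ except with probability $2e^{-\ell}$. For $0\le t\le d$, let $\Theta_t$ be a probabilistic polynomial, with failure probability $e^{-\ell}$, for the event that the estimate is at most $t+\omega/2$. Put

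$$P_t(z)=\Theta_t(z)\,p(|z|-t).$$

With probability $1-1/(10g)$, the estimate and all the $\Theta_t$ are correct at $z$. Then $P_t(z)=p(|z|-t)$ for $|z|\le t$, and $|P_t(z)|\le1/(4g)$ for $|z|>t$.

Suppose this holds throughout a row and group, and let $n_t$ be the total weight at distance $t$. The group sum of $P_t$ is within $1/4$ of

$$n_t+\sum_{t'<t}n_{t'}\,p(t'-t).$$

Subtraction and rounding therefore recover $n_0,n_1,\dots,n_d$ in order.

In the $2d$ input bits, $P_t$ has degree

$$O(\sqrt{r\ell}+\sqrt{\omega\ell})=O(C^{1/3}\sigma^{2/3}\log N).$$

It thus has $N^{O(C^{1/3}\sigma^{2/3}\log(C/\sigma))}$ multilinear monomials. Take $\sigma=c_*/(\sqrt C\log^{3/2}(C+2))$ with a sufficiently small absolute $c_*>0$. The monomial count is then at most $N^{0.1}$, and sampling and expansion take $O(N)$ time. Grouped evaluation, followed by a majority vote for each row and group, completes the proof. □
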